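# Regularization by Denoising: An Exponential Separation from Explicit Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reehorst and Schniter showed that, in Regularization by Denoising (RED), the residual of a denoiser with a non-symmetric Jacobian is not the gradient of any regularizer. This leaves open whether a different regularizer could perform as well at comparable cost. We show that, for black-box denoisers, the cost can be exponential. For every $\epsilon>0$ we construct a prior on $N$-pixel images and a nonexpansive, homogeneous denoiser with which RED removes all but an $\epsilon$ fraction of Gaussian noise. The number of iterations does not depend on $N$. In contrast, no regularized least-squares estimator, convex or not, removes more than an $\epsilon$ fraction unless it uses $e^{\Omega(N)}$ denoiser calls or trained bits. For $L$-Lipschitz estimators with symmetric Jacobians, the bound is $e^{\Omega(N/(1+L)^2)}$. The latter bound holds for all gradients of $L$-weakly convex potentials, and we construct an explicit regularizer that matches its exponent for that class. No complexity-theoretic assumption is used.

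## I. Introduction

Many imaging tasks ask for an image $x$ from measurements $y=Ax+z$, where $A$ is known and $z$ is white Gaussian noise of variance $\nu$. The classical answer is a variational estimate
$$
\hat x\in\arg\min_x\big\{\tfrac12\|Ax-y\|^2+\rho(x)\big\}. \tag{1}
$$
The RED method of Romano, Elad, and Milanfar [1] takes a denoiser $f$ and solves
$$
A^\top(A\hat x-y)+\lambda\big(\hat x-f(\hat x)\big)=0. \tag{2}
$$

RED was introduced as an instance of (1). Reehorst and Schniter [2] proved that $x-f(x)$ cannot be a gradient unless the Jacobian of $f$ is symmetric, and they found that popular denoisers fail this test. They also proved that, for nonexpansive $f$, a proximal-gradient algorithm converges to a solution of (2) whenever one exists.

Their impossibility theorem concerns representation and says nothing about accuracy. One may still choose another $\rho$, and much later work builds or trains one [3]–[6]. Decision theory supports this practice, since every admissible estimator of a Gaussian mean has a symmetric Jacobian [7]. Other work keeps nonexpansiveness and gives up the regularizer [8], [9]. What separates the two programs is whether anything is lost by insisting on (1).

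In this paper, we show that essentially all of the denoising gain can be lost. Our denoiser satisfies both assumptions of [1], local homogeneity and passivity, and its Jacobian is nearly symmetric. With it, RED converges linearly to an accurate estimate. Yet every variational estimator of subexponential cost is about as inaccurate as the raw measurements. This holds even if the estimator may call the same denoiser and is trained with full knowledge of the prior. An accurate convex regularizer does exist for this prior, so the obstruction is purely computational.

We also determine how far the variational structure must be relaxed to remove the obstruction. If the potential of the estimator may have curvature as low as $-L$, the logarithm of the cost is of order $N/L^2$. Polynomial cost is therefore reached only when $L$ is of order $\sqrt{N/\ln N}$.

These are worst-case results, in which the denoiser is a subroutine with unit cost per call.

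Section II defines the estimators and the cost model. Section III proves the separation. Section IV gives the matching construction and discusses related work, and Section V concludes.

## II. Background

### A. The RED Fixed Point

Except in Section III-G, we take $A=I$. We write $\mathrm{mse}(g)=\mathbb E\|g(y)-x\|^2$, so that returning $y$ itself has error $N\nu$. All estimators are Borel measurable.

If $f$ is nonexpansive, i.e., 1-Lipschitz, then the RED fixed-point iteration [1]
$$
x_k=\frac{y+\lambda f(x_{k-1})}{1+\lambda} \tag{3}
$$
is a contraction with factor $\lambda/(1+\lambda)$. Its limit $F_{\rm red}(y)$ is the unique solution of (2). Subtracting the equations for two inputs shows that $F_{\rm red}$ is nonexpansive.

### B. Variational Estimators

For $L\ge0$, call $g:\mathbb R^N\to\mathbb R^N$ *$L$-variational* if some $\psi:\mathbb R^N\to\mathbb R$ satisfies
$$
\psi(y')\ge\psi(y)+\langle g(y),y'-y\rangle-\tfrac L2\|y'-y\|^2\quad\forall y,y'. \tag{4}
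$$
That is, $g$ is a subgradient of an $L$-weakly convex potential. The following facts are standard; see, e.g., [10].

**Lemma 1** (Examples). *The following estimators are $0$-variational:*

1. *any selection of global minimizers of (1), for any proper $\rho$, convex or not;*
2. *the minimum mean-squared error (MMSE) denoiser of any prior.*

*An $L$-Lipschitz estimator is $L$-variational if either of the following holds:*

3. *its Jacobian is symmetric almost everywhere;*
4. *it selects stationary points of (1) for some differentiable $\rho$.*

*Proof.* Put $\phi_y(x)=\langle y,x\rangle-\frac12\|x\|^2-\rho(x)$ and $\psi(y)=\phi_y(g(y))$. In case 1, $\psi(y')\ge\phi_{y'}(g(y))$, which is (4). In case 2, $g$ is the gradient of the convex function $\nu\ln\int e^{(\langle y,x\rangle-\|x\|^2/2)/\nu}p(dx)$.

In case 3, $g$ is a gradient by the Poincaré lemma. In case 4,
$$
\psi(y')-\psi(y)=\langle g(y'),y'-y\rangle+\phi_y(g(y'))-\phi_y(g(y)).
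$$
The last difference is $o(\|y'-y\|)$ by stationarity, so $g=\nabla\psi$. Finally, an $L$-Lipschitz gradient satisfies (4). ∎

Summing (4) around a closed polygon $y_0,y_1,\dots,y_\ell=y_0$ gives
$$
\sum_k\langle g(y_k),y_{k+1}-y_k\rangle\le\frac L2\sum_k\|y_{k+1}-y_k\|^2. \tag{5}
$$
For $L=0$ this is cyclic monotonicity [11]. It is the only property of $g$ that our lower bound uses.

### C. Black-Box Algorithms

A *$Q$-call algorithm* reads $y$, evaluates $f$ at no more than $Q$ adaptively chosen points, and returns a vector $a(y)$. It may be randomized, and all other computation is free. A finite-difference Jacobian costs $N+1$ calls.

A *$Q$-library* is a set of at most $2^Q$ such algorithms. A member of the library may be chosen with full knowledge of $f$ and the prior. This models any training procedure that outputs $Q$ bits of parameters. For example, all programs shorter than $Q$ bits that make at most $Q$ calls form a single $Q$-library.

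## III. Impossibility of Tractable Regularization

### A. Main Result

The results of [2] lead to the following question.

> *If RED performs well with a nonexpansive denoiser, must some tractable variational estimator also perform well?*

The answer is no.

**Theorem 1** (Separation). *Let $0<\epsilon<1$ and $C_\epsilon=(C/\epsilon)^{23}$, where $C$ is an absolute constant. Let $L\ge0$, $\nu>0$, let $Q\ge2$ be an integer, and suppose that*
$$
N\ge C_\epsilon(1+L)^2\ln Q. \tag{6}
$$
*For every $Q$-library, there exist a prior with $\mathbb E\|x\|^2\le C_\epsilon N\nu$, a denoiser $f$, and a weight $\lambda=O(1/\epsilon)$ with the following properties.*

1. *The denoiser is nonexpansive and positively homogeneous, and $\|Jf-Jf^\top\|_F\le\epsilon$ almost everywhere.*
2. *RED achieves $\mathrm{mse}(F_{\rm red})\le\epsilon N\nu$. So does (1) for some convex $\rho$.*
3. *If $g$ is $L$-variational and some algorithm in the library satisfies $\mathbb E\|a(y)-g(y)\|^2\le N\nu/C_\epsilon$, then*
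$$
\mathrm{mse}(g)\ge(1-\epsilon)N\nu .
$$

Started at $y$, iteration (3) reaches error $O(\epsilon N\nu)$ after $O(\epsilon^{-1}\ln(2/\epsilon))$ calls. With $L=0$, part 3 says that $e^{N/C_\epsilon}$ calls and trained bits do not suffice for any regularizer in (1).

Suppose that $\rho$ is convex with polynomially bounded subgradients. Then the subgradient method solves (1) to the required accuracy in polynomially many steps. For such regularizers, the exponential lower bound applies to the computation of a single subgradient.

The proof splits the image into a small *header* and a large *body*. The denoiser predicts the body from the header, and we place the prior on closed polygons. Along one side of each polygon, any useful estimator contributes a positive amount to the left side of (5). A variational estimator must cancel this amount on the other three sides, so its output must correlate with their tangents. We build the denoiser so that those tangents cannot be found at the vertices.

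### B. Preliminaries

By rescaling, assume $\nu=1/N$, so that $\mathbb E\|z\|^2=1$. Put $\gamma=\epsilon/C$. Throughout this section, $O(\cdot)$ hides absolute constants that do not depend on $C$, and $C$ is taken sufficiently large. Define
$$
\begin{gathered}
n=\lceil\gamma N\rceil,\qquad m=N-n,\qquad \lambda=R=\gamma^{-1},\qquad D=\gamma^{-4},\\
K=\lceil(1+L)\gamma^{-10}\rceil,\qquad \tau=\frac1{8K},\qquad H=\frac{n\tau^2}{8},\qquad M=\lceil e^{2H}\rceil .
\end{gathered}
$$
Since $H\ge\gamma^{21}N/(2048(1+L)^2)$, condition (6) gives $H\ge\gamma^{-1}\ln Q$. Therefore
$$
Q\le e^H,\qquad 12e^{-H}\le\gamma^{40}. \tag{7}
$$

We write an image as $(h,b)\in\mathbb R^n\times\mathbb R^m$ and the noise as $(z_h,z_b)$. Draw $M$ independent *patterns* $W_i=(U_i,V_i)$. The entries of $U_i\in\mathbb R^{n\times2}$ are $\mathcal N(0,1/n)$, those of $V_i\in\mathbb R^{m\times2}$ are $\mathcal N(0,1/N)$, and all are independent. Let $\mathcal G$ be the event that

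- the singular values of every $[U_i\ U_j]$, $i\ne j$, lie in $[1-\gamma^2,1+\gamma^2]$;
- the singular values of every $V_i$ lie in $[1-2\gamma,2]$.

The singular values of a standard Gaussian $k\times l$ matrix, $k\ge l$, lie within $\sqrt l+t$ of $\sqrt k$ except with probability $2e^{-t^2/2}$ [12, Thm. II.13]. Since $n\gamma^4/8\ge5H$,
$$
\Pr(\mathcal G^c)\le2M^2e^{-n\gamma^4/8}+2Me^{-N\gamma^2/8}<\tfrac14 .
$$

### C. The Denoiser

Let $c(t)=(\cos t,\sin t)^\top$ and $\Delta=\pi/(2K)$. Define the polygonal norm
$$
\|p\|_\diamond=\max_{j\in\mathbb Z}\langle p,c(j\Delta)\rangle\le\|p\| .
$$
Let $S:\mathbb R\to\mathbb R$ be the continuous staircase that equals $j\Delta$ when $|t-j\Delta|\le\Delta/4$ and has slope 2 between these intervals. Set
$$
T(h)=\frac RD\sum_{i=1}^M\big(4\|U_i^\top h\|_\diamond-3\|h\|\big)_+\,V_i\,c\big(S(\arg U_i^\top h)\big), \tag{8}
$$
where a term is zero if $U_i^\top h=0$. With $\kappa=25R/D=25\gamma^3$, the denoiser is
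$$
f(h,b)=\big((1-\kappa^2)h,\ T(h)\big). \tag{9}
$$
We say that pattern $i$ is *active* at $h\ne0$ if $\|U_i^\top h\|\ge\frac34\|h\|$. Only active patterns contribute to (8).

**Lemma 2** (Regularity). *On $\mathcal G$, the map $T$ is $\kappa$-Lipschitz and part 1 of Theorem 1 holds.*

*Proof.* Homogeneity is immediate. Two active patterns would give $\|[U_i\ U_j]^\top h\|^2\ge\frac98\|h\|^2$, which contradicts $\mathcal G$. So near any $h\ne0$, at most one term of (8) is nonzero.

The scalar factor of that term is 8-Lipschitz and at most $\frac32\|h\|$. Where the pattern is active, the gradient of $\arg U_i^\top h$ has norm at most $3/(2\|h\|)$. Since $S$ is 2-Lipschitz and $\|V_i\|\le2$, the local Lipschitz constant of $T$ is at most
$$
\frac RD\cdot2\cdot\Big(8+2\cdot\frac32\cdot\frac32\Big)=\kappa .
$$
The map is continuous at the origin, so this bound is global.

Now $(1-\kappa^2)^2+\kappa^2\le1$ shows that $f$ is nonexpansive. The matrix $JT$ has rank at most two, so $\|Jf-Jf^\top\|_F=\sqrt2\|JT\|_F\le2\kappa\le\epsilon$. ∎

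### D. The Prior

Let $\omega_0=\arcsin\gamma$ and $\omega_1=\omega_0+\gamma^2$. Traverse the boundary of a rectangle in the $(t,\omega)$-plane as follows, taking $K$ equal steps on each side.

| Side | Fixed coordinate | Moving coordinate | Probability |
|---|---|---|---|
| 1 | $t=0$ | $\omega$ from $\omega_1$ to $\omega_0$ | $1-3\gamma^3$ |
| 2 | $\omega=\omega_0$ | $t$ from $0$ to $\pi/2$ | $\gamma^3$ |
| 3 | $t=\pi/2$ | $\omega$ from $\omega_0$ to $\omega_1$ | $\gamma^3$ |
| 4 | $\omega=\omega_1$ | $t$ from $\pi/2$ to $0$ | $\gamma^3$ |

The vertices of a side are the starting points of its $K$ steps. At every vertex, $t$ is a multiple of $\Delta$ and $s=R\sin\omega$ lies in $[1,1+\gamma]$.

To draw an image, choose a side with the listed probability, a uniform vertex of that side, a uniform index $i$, and $w\sim\mathcal N(0,I_m/N)$. With $v_i=V_ic(0)$, put
$$
x=\big(DU_ic(t),\ R\cos\omega\,v_i+\sqrt{s^2-1}\,w\big). \tag{10}
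$$
The vector $\xi=(\sqrt{s^2-1}\,w+z_b)/s$ has law $\mathcal N(0,I_m/N)$, and
$$
y=\big(DU_ic(t)+z_h,\ R(\cos\omega\,v_i+\sin\omega\,\xi)\big). \tag{11}
$$
Define the *tangent*
$$
d=\begin{cases}\big(U_ic(t+\pi/2),\ 0\big)&\text{on sides 2 and 4},\\ \big(0,\ -\sin\omega\,v_i+\cos\omega\,\xi\big)&\text{on sides 1 and 3}.\end{cases} \tag{12}
$$
These vectors are $D^{-1}\partial_ty$ and $R^{-1}\partial_\omega y$, respectively.

**Lemma 3** (Achievable error). *On $\mathcal G$, part 2 of Theorem 1 holds.*

*Proof.* Write $x=(h,b)$. Solving (2) gives
$$
\hat h=\frac{h+z_h}{1+\lambda\kappa^2},\qquad \hat b=\frac{b+z_b+\lambda T(\hat h)}{1+\lambda}.
$$
Since $\lambda\kappa^2D=O(\gamma)$ and $\mathbb E\|z_h\|^2=n/N$, we have $\mathbb E\|\hat h-h\|^2=O(\gamma)$. Also
$$
\|\hat b-b\|\le\gamma\|z_b\|+\kappa\|\hat h-h\|+\|T(h)-b\| .
$$

On side 1, $U_i^\top h=D(c(0)+O(\gamma^2))$ and $\|h\|=D(1+O(\gamma^2))$. Since $S(0)=0$ and $S$ is 2-Lipschitz, (8) gives $T(h)=Rv_i+O(\gamma)$. Both $R(1-\cos\omega)$ and $s^2-1$ are $O(\gamma)$, so $\|T(h)-b\|^2$ has mean $O(\gamma)$ on this side. On the other sides its mean is $O(\gamma^{-2})$, and they have total probability $3\gamma^3$. Hence $\mathrm{mse}(F_{\rm red})=O(\gamma)$.

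The prior is a mixture of $4KM$ Gaussians whose means have norm $O(D)$. Let $\rho$ be the convex indicator of the convex hull of these means, so that (1) is the projection $\Pi$ onto that hull. Write $y=\bar x+\zeta$, where $\bar x$ is the mean of the sampled component. Then
$$
\|\Pi(y)-\bar x\|^2\le\langle\zeta,\Pi(y)-\bar x\rangle\le\max_{\bar x'}\langle\zeta,\bar x'-\bar x\rangle ,
$$
where the maximum runs over the means. This Gaussian maximum has expectation $O(D\sqrt{\ln(4KM)/N})$. Since $\ln M\le N\tau^2$ and $N\ge K^2$, that is $O(D/\sqrt K)=O(\gamma)$. Finally, $\mathbb E\|x-\bar x\|^2=O(\gamma)$. ∎

### E. The Tangents Are Hidden

**Lemma 4** (Hidden tangents). *With probability at least $3/4$ over the patterns, every algorithm in the library satisfies*
$$
\Pr\big\{|\langle a(y),d\rangle|>\tau\|a(y)\|\ \big|\ \text{side}\ne1\big\}\le2\gamma^{40}. \tag{13}
$$

*Proof.* Fix an algorithm, and let $q=q(W_1,\dots,W_M)$ be the left side of (13). Let $\chi$ collect the index $i$, the vertex (conditioned to be off side 1), $z_h$, $\xi$, and the coins of the algorithm. It is independent of the patterns. Define
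$$
p=\frac{2(Q+2)}M+2(Q+1)e^{-n\tau^2/2}+MQe^{-9n/32}.
$$
By (7), $p\le12e^{-H}\le\gamma^{40}$. We claim that, for every index set $\mathcal I$ and integer $r\ge0$ with $|\mathcal I|+2r\le2(Q+2)$,
$$
\mathbb E[q^r\mid W_{\mathcal I}]\le p^r. \tag{14}
$$
Given the claim, take $\mathcal I=\emptyset$ and $r=Q+2$. Markov's inequality gives $\Pr\{q>2p\}\le2^{-Q-2}$, and a union bound over the library proves the lemma.

We prove (14) by induction on $r$, the case $r=0$ being trivial.

*A substitute for pattern $i$.* Suppose $i\notin\mathcal I$. Put $u=U_ic(t)$ and $\theta=U_ic(t+\pi/2)$, so that
$$
U_i^\top h=\langle h,u\rangle c(t)+\langle h,\theta\rangle c(t+\pi/2).
$$
If $|\langle h,\theta\rangle|\le\tau\|h\|$, then term $i$ of the sum in (8) equals
$$
\big(4|\langle h,u\rangle|-3\|h\|\big)_+\operatorname{sign}\langle h,u\rangle\;V_ic(t). \tag{15}
$$
Indeed, both expressions vanish when $h=0$ or $|\langle h,u\rangle|<\|h\|/2$. Otherwise $U_i^\top h$ is within angle $2\tau\le\Delta/4$ of the grid direction $\pm c(t)$. There the staircase is flat and $\|U_i^\top h\|_\diamond=|\langle h,u\rangle|$.

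*The ideal run.* Run the algorithm with a modified sum in (8): keep the terms in $\mathcal I$, replace term $i$ by (15), and drop the rest. Given the vertex and the coins, this run depends only on $y$, $u$, $V_ic(t)$, and $W_{\mathcal I}$.

By rotation invariance of Gaussian pairs, these data are independent of $\theta$. They are also independent of every $W_j$ with $j\notin\mathcal I\cup\{i\}$. They are independent of $d$ as well. On sides 2 and 4, this is because $d=(\theta,0)$. On side 3, $V_ic(\pi/2)$ is independent of $(v_i,\xi)$, and the bodies of $y$ and $d$ are orthogonal combinations of these two i.i.d. Gaussian vectors.

Let $E_0$ be the event that the ideal run queries a header with $|\langle h,\theta\rangle|>\tau\|h\|$, or returns $a$ with $|\langle a,d\rangle|>\tau\|a\|$. For $j\notin\mathcal I\cup\{i\}$, let $E_j$ be the event that it queries a header at which pattern $j$ is active. Gaussian and $\chi^2_2$ tails give
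$$
\Pr(E_0\mid i,W_{\mathcal I})\le2(Q+1)e^{-n\tau^2/2},\qquad \Pr(E_j\mid i,W_{\mathcal I})\le Qe^{-9n/32}.
$$

*The induction step.* If none of these events occurs, the true and ideal runs agree call by call. The event in (13) is therefore contained in
$$
\{i\in\mathcal I\}\cup E_0\cup\bigcup_jE_j .
$$
Given $W_{\mathcal I}$, the probabilities of these events sum to at most $p$. Each is determined by $\chi$, $W_{\mathcal I}$, and at most two further patterns. Conditionally on those data, $q^{r-1}$ has mean at most $p^{r-1}$, by the induction hypothesis and the independence of $\chi$. Writing one factor of $q^r$ as a probability over $\chi$ now gives (14). ∎

### F. Proof of Theorem 1

Fix patterns for which both $\mathcal G$ and the conclusion of Lemma 4 hold. Parts 1 and 2 follow from Lemmas 2 and 3. For part 3, we may assume $\mathrm{mse}(g)\le1$. By hypothesis, $\mathbb E\|a-g\|^2\le\gamma^{23}\le\gamma^{15}$.

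Let $\mathbb E_j$ denote expectation conditional on side $j$. Each side has probability at least $\gamma^3$, so
$$
\mathbb E_j\|a-g\|^2\le\gamma^{12},\qquad \mathbb E_j\|g\|^2+\mathbb E_j\|a\|^2=O(D^2).
$$
Also $\mathbb E_j\|d\|^4=O(1)$. For $j=2,3,4$, we split according to the event in (13) and apply Hölder's inequality:
$$
|\mathbb E_j\langle g,d\rangle|=O(D\tau+D\gamma^{10}+\gamma^6)=O(\gamma^6). \tag{16}
$$

Now hold $(i,z_h,\xi)$ fixed and let $(t,\omega)$ run through all $4K$ vertices. Then (11) traces a closed polygon. On sides 1 through 4, its steps are, respectively,
$$
-\frac\gamma Kd,\qquad\frac{\pi D}{2K}d,\qquad\frac\gamma Kd,\qquad-\frac{\pi D}{2K}d,
$$
each up to a remainder of norm $O(D(1+\|\xi\|)/K^2)$. We apply (5) and average over $(i,z_h,\xi)$. At each vertex, $(y,d)$ then has its conditional law under the prior. Hence
$$
-\gamma\,\mathbb E_1\langle g,d\rangle+\frac{\pi D}2\big(\mathbb E_2\langle g,d\rangle-\mathbb E_4\langle g,d\rangle\big)+\gamma\,\mathbb E_3\langle g,d\rangle\le O\Big(\frac{(1+L)D^2}K\Big).
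$$
The right side is $O(\gamma^2)$. By (16), so are the terms from sides 2, 3, and 4. Thus
$$
\mathbb E_1\langle g,d\rangle\ge-O(\gamma). \tag{17}
$$

The clean image behaves differently. On side 1, given $i$ and $\omega$,
$$
\mathbb E\langle y,d\rangle=s\cos\omega\Big(\frac mN-\|v_i\|^2\Big)\le O(\gamma),\qquad
\mathbb E\langle z,d\rangle=\frac{m\cos\omega}{Ns}=1-O(\gamma).
$$
Since $x=y-z$, we get $\mathbb E_1\langle x,d\rangle\le-1+O(\gamma)$. Together with (17), this gives
$$
\mathbb E_1\langle g-x,d\rangle\ge1-O(\gamma).
$$
Since $\mathbb E_1\|d\|^2\le1+O(\gamma)$, the Cauchy–Schwarz inequality yields $\mathbb E_1\|g-x\|^2\ge1-O(\gamma)$. Side 1 has probability $1-3\gamma^3$, so $\mathrm{mse}(g)\ge1-\epsilon$. ∎

### G. General Forward Operators

The separation extends to other linear inverse problems when error is measured through $A$.

**Corollary 1** (Any forward operator). *Let $A$ have $N$ linearly independent rows, and let (6) hold with $L=0$. For every $Q$-library, there exist a prior, a weight, and a nonexpansive, positively homogeneous denoiser with the following properties.*

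1. *Equation (2) is solvable, and its solutions satisfy $\mathbb E\|A(\hat x-x)\|^2\le\epsilon N\nu$.*
2. *If $\hat x(y)$ solves (1) for every $y$, and some algorithm in the library satisfies $\mathbb E\|A(a-\hat x)\|^2\le N\nu/C_\epsilon$, then $\mathbb E\|A(\hat x-x)\|^2\ge(1-\epsilon)N\nu$.*

*Proof.* For a denoiser $f$ on $\mathbb R^N$, put
$$
f_A(x)=x-\|A\|^{-2}A^\top\big(Ax-f(Ax)\big).
$$
A call to $f_A$ is simulated by one call to $f$. Apply Theorem 1 to the library obtained by this simulation, with all outputs multiplied by $A$. Choose the prior so that $Ax$ has the resulting law.

Recall that $f$ is nonexpansive exactly when $P=I-f$ satisfies
$$
\langle P(v)-P(v'),v-v'\rangle\ge\tfrac12\|P(v)-P(v')\|^2 .
$$
This property passes to $\|A\|^{-2}A^\top P(A\,\cdot)$, so $f_A$ is nonexpansive. With weight $\lambda\|A\|^2$, equation (2) for $f_A$ is equivalent to $A\hat x=F_{\rm red}(y)$. Finally, if $\hat x(y)$ solves (1), then $A\hat x(y)$ is $0$-variational by the argument of Lemma 1. ∎

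## IV. A Matching Explicit Regularizer

### A. The Construction

Theorem 1 weakens as $L$ grows. We now show that it weakens at the correct rate. In this section $\nu=1$.

**Theorem 2** (Matching construction). *There are absolute constants $C'$ and $L_0$ with the following property. For every nonexpansive $F$ and $L\ge L_0$, there is a smooth $\rho$, depending only on $F$ and $L$, such that $g(y)=y-\nabla\rho(y)$ satisfies:*

1. *$g$ is $L$-variational.*
2. *For every $x$, $\ \mathbb E\|g(x+z)-x\|^2\le C'\,\mathbb E\|F(x+z)-x\|^2$.*
3. *With $B=N+\|y-F(y)\|^2$, the vector $g(y)$ can be computed to mean-squared error $\eta\in(0,1)$ using*
$$
\mathrm{poly}(B,L,1/\eta)\,e^{C'B/L^2}
$$
*calls to $F$. If $B\le L^2$, then also $\|Jg(y)\|\le C'L$.*

We use three standard facts about $w\sim\mathcal N(0,I)$. The first is the log-Sobolev inequality $\mathrm{Ent}(e^\phi)\le\frac12\mathbb E[\|\nabla\phi\|^2e^\phi]$ [13]. The second is Talagrand's inequality $W_2^2\le2\,\mathrm{KL}$ relative to the law of $w$ [14]. The third is the Maurey–Pisier inequality $\mathbb Ee^{\phi-\mathbb E\phi}\le\mathbb Ee^{\pi^2\|\nabla\phi\|^2/8}$ [15].

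*Proof.* Set
$$
\alpha=\frac2L,\qquad\beta=\alpha^2+\frac\alpha{1+\alpha},\qquad\sigma^2=1+(1+\alpha)^2 .
$$
For large $L_0$ we have $\alpha\le\beta\le\alpha+\alpha^3$ and $\sigma^2\le3$.

We first adapt $F$ to noise variance $\sigma^2$. Let $G(y)$ be the fixed point of the contraction $v\mapsto F(v+(y-v)/\sigma)$. The triangle inequality shows that $G$ is nonexpansive and that
$$
\|G(x+\sigma z)-x\|\le\sigma\|F(x+z)-x\|\quad\forall x,z. \tag{18}
$$
With $r=G(y+w)-y$, define
$$
\Phi=-\frac\beta2\|r\|^2-\alpha\langle w,r\rangle,\qquad \rho(y)=-\frac{1+\alpha}\alpha\ln\mathbb E_we^{\Phi}. \tag{19}
$$
The expectation is finite because $\Phi\le\alpha\|w\|^2/2$.

*Part 1.* Change the variable of integration to $y+w$. The full exponent $\Phi-\frac12\|w\|^2$ becomes $-\frac{c_0}2\|y\|^2$ plus an affine function of $y$, where $c_0=1+\beta+2\alpha$. Thus $\ln\mathbb E_we^\Phi+\frac{c_0}2\|y\|^2$ is a finite log-Laplace transform, and so it is smooth and convex.

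Let $\tilde{\mathbb E}$ denote expectation under the law of $w$ tilted by $e^\Phi$, and put $\ell=(1+\alpha)w+(\alpha+\beta)r$. Differentiation gives
$$
g(y)=y+\frac{1+\alpha}\alpha\tilde{\mathbb E}\ell,\qquad Jg(y)=I+\frac{1+\alpha}\alpha\big(\widetilde{\mathrm{Cov}}(\ell)-c_0I\big). \tag{20}
$$
Since $c_0(1+\alpha)\le2$, we have $Jg\succeq-LI$.

*Part 2.* Substitute $y=x+z$ and $w=\alpha z+w'$. Put
$$
e=G\big(x+(1+\alpha)z+w'\big)-x,\qquad u=\frac z{1+\alpha}-w'.
$$
Completing the square shows that the tilted law of $w'$ has density proportional to $\exp\Psi$ relative to $\mathcal N(0,I)$, where $\Psi=\alpha\langle e,u\rangle-\frac\beta2\|e\|^2$. The terms linear in $z$ cancel in (20), leaving
$$
g(y)-x=\frac{1+\alpha}\alpha\,\tilde{\mathbb E}\big[(1+\alpha)w'+(\alpha+\beta)e\big]. \tag{21}
$$

Below, $\mathbb E$ refers to independent standard Gaussian $z$ and $w'$. Under this law, $u$ is independent of $e$ and has variance at most 2 per coordinate. Let $\mathcal E=\mathbb E\|e\|^2$, and let $k(z)$ be the relative entropy of the tilted law of $w'$ with respect to $\mathcal N(0,I)$.

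With $\Lambda_z(t)=\ln\mathbb E_{w'}\exp(t\Psi)$, convexity gives
$$
k(z)=\Lambda_z'(1)-\Lambda_z(1)\le\Lambda_z(2)-2\,\mathbb E_{w'}\Psi .
$$
We average over $z$, apply Jensen's inequality, and integrate out $u$. This yields
$$
\mathbb Ek\le\Gamma(\beta-4\alpha^2)+\beta\mathcal E,\qquad \Gamma(\mu)=\ln\mathbb E\exp(-\mu\|e\|^2).
$$
As a function of $(z,w')$, the vector $e$ is $\sigma$-Lipschitz. For $\mu\ge0$, the log-Sobolev inequality and convexity of $\Gamma$ therefore give
$$
\mu\Gamma'(\mu)-\Gamma(\mu)\le-2\sigma^2\mu^2\Gamma'(\mu)\le2\sigma^2\mu^2\mathcal E .
$$
Integrating the derivative of $\Gamma(\mu)/\mu$ shows that $\Gamma(\mu)\le-\mu\mathcal E+2\sigma^2\mu^2\mathcal E$. Since $0\le\beta-4\alpha^2\le\alpha$, we obtain $\mathbb Ek\le10\alpha^2\mathcal E$.

By Talagrand's inequality,
$$
\|\tilde{\mathbb E}w'\|\le\sqrt{2k},\qquad\|\tilde{\mathbb E}e\|\le\|\mathbb E_{w'}e\|+\sqrt{2k}.
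$$
Hence (21) has mean square $O(\mathcal E)$, and (18) proves part 2.

*Part 3.* Taking $z=0$ in (18) gives $\|G(y)-y\|\le\sigma\sqrt B$. Hence $\|\nabla_w\Phi\|=O(\alpha(\sqrt B+\|w\|))$. For small $\alpha$, the Maurey–Pisier and Jensen inequalities give
$$
\frac{\mathbb E_we^{4\Phi}}{(\mathbb E_we^\Phi)^4}\le e^{O(\alpha^2B)}. \tag{22}
$$
In particular, the tilted law of $w$ has relative entropy $O(\alpha^2B)$. The vector $\ell$ is 2-Lipschitz in $w$, and its untilted mean has norm $O(\alpha\sqrt B)$. So Talagrand's inequality gives $\|g(y)-y\|=O(\sqrt B)$.

Estimate the numerator and denominator of $\tilde{\mathbb E}\ell=\mathbb E_w[e^\Phi\ell]/\mathbb E_we^\Phi$ by sample averages. Then project the resulting estimate of $g(y)$ onto the ball of radius $O(\sqrt B)$ about $y$. By (22), Cauchy–Schwarz, and Chebyshev's inequality, the stated number of samples gives mean-squared error at most $\eta$. Each value of $G$ is obtained to exponentially small error by polynomially many contraction steps.

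If $B\le L^2$, then (22) is bounded by an absolute constant. Cauchy–Schwarz and Gaussian concentration then give $\|\widetilde{\mathrm{Cov}}(\ell)\|=O(1)$, so (20) gives $\|Jg(y)\|=O(L)$. ∎

### B. Sharpness of the Exponent

Apply Theorem 2 with $F=F_{\rm red}$, evaluated by (3). For the instances of Theorem 1, $B=O_\epsilon(N)$ except with exponentially small probability, and on the exceptional event the algorithm may return $y$. Thus $\mathrm{poly}(N)\,e^{O_\epsilon(N/L^2)}$ calls, with no training, approximate an $L$-variational estimator of error at most $C'\epsilon N$. Theorem 1 rules this out with $e^{N/(C_\epsilon(1+L)^2)}$ calls.

For fixed small $\epsilon$ and $L_0\le L\le\sqrt{N/\ln N}$, the logarithm of the worst-case cost is therefore $\Theta_\epsilon(N/L^2)$. At the upper end of this range, a nonexpansive estimator can be given a symmetric Jacobian at polynomial cost, with a constant-factor loss in error. In the worst case, this forces the Lipschitz constant up from 1 to at least order $\sqrt{N/\ln N}$.

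### C. Relation to Existing Work

The impossibility theorem of [2] and the characterization in [10] decide whether a given map has a potential. Saremi [16] showed that exact Jacobian symmetry severely restricts one feedforward architecture. Salimans and Ho [17] found empirically that gradient and unconstrained parametrizations can perform alike. Theorem 1 bounds the error of all variational estimators in the black-box model, whatever their architecture.

Celentano and Montanari [18] and Tan, Yang, and Rush [19] prove statistical limits of convex penalties relative to Bayesian message passing. Here the better method is itself nonexpansive, and convexity has little statistical cost. Gupta et al. [20] show, under a cryptographic assumption, that posterior sampling can be hard even when accurate denoisers are available.

The closest technical precedent is the lower bound of Kornowski and Shamir [21] for smoothing Lipschitz functions, from which we take the idea of a staircase along a hidden direction. Their smoothers query a neighborhood of the input and satisfy an invariance condition. Our algorithms are unrestricted and may be trained, and the polygon argument turns hidden directions into an error bound. Exponential black-box lower bounds also occur in mechanism design [22], where truthfulness is a form of cyclic monotonicity.

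The treatment of trained bits in Lemma 4 follows the multi-instance method from cryptography; see [23]. Regularizer (19) combines noise splitting, as in [24], with exponential weighting, as in [25].

## V. Conclusion

Reehorst and Schniter showed that, for a denoiser with a non-symmetric Jacobian, no regularizer has the gradient that RED uses. We showed that RED can also reach an accuracy that no tractable regularized least-squares estimator approaches. This happens for a denoiser that is nonexpansive, homogeneous, and nearly symmetric. Matching its accuracy with an $L$-variational estimator costs $e^{\Theta(N/L^2)}$ in the range of Section IV-B.

Our denoiser has an exponentially long description, and our prior is not a model of natural images. It remains open whether the separation holds for a nonexpansive denoiser of polynomial size, and how large the gap is for natural images.

## References

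[1] Y. Romano, M. Elad, and P. Milanfar, "The little engine that could: Regularization by denoising (RED)," *SIAM J. Imaging Sci.*, 2017.

[2] E. T. Reehorst and P. Schniter, "Regularization by denoising: Clarifications and new interpretations," *IEEE Trans. Comput. Imaging*, 2019.

[3] R. Cohen, Y. Blau, D. Freedman, and E. Rivlin, "It has potential: Gradient-driven denoisers for convergent solutions to inverse problems," *NeurIPS*, 2021.

[4] S. Hurault, A. Leclaire, and N. Papadakis, "Gradient step denoiser for convergent plug-and-play," *ICLR*, 2022.

[5] A. Goujon, S. Neumayer, and M. Unser, "Learning weakly convex regularizers for convergent image-reconstruction algorithms," *SIAM J. Imaging Sci.*, 2024.

[6] Z. Fang, S. Buchanan, and J. Sulam, "What's in a prior? Learned proximal networks for inverse problems," *ICLR*, 2024.

[7] L. D. Brown, "Admissible estimators, recurrent diffusions, and insoluble boundary value problems," *Ann. Math. Statist.*, 1971.

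[8] J.-C. Pesquet, A. Repetti, M. Terris, and Y. Wiaux, "Learning maximally monotone operators for image recovery," *SIAM J. Imaging Sci.*, 2021.

[9] A. Sinha, A. Banerjee, T. Mukherjee, and K. N. Chaudhury, "Trainable nonexpansive denoisers for contractive image reconstruction," arXiv:2607.23347, 2026.

[10] R. Gribonval and M. Nikolova, "A characterization of proximity operators," *J. Math. Imaging Vis.*, 2020.

[11] R. T. Rockafellar, "Characterization of the subdifferentials of convex functions," *Pacific J. Math.*, 1966.

[12] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[13] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, 1975.

[14] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[15] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math. 1206, 1986.

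[16] S. Saremi, "On approximating $\nabla f$ with neural networks," arXiv:1910.12744, 2019.

[17] T. Salimans and J. Ho, "Should EBMs model the energy or the score?" *ICLR Workshop on Energy Based Models*, 2021.

[18] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," *Ann. Statist.*, 2022.

[19] B. Tan, A. Yang, and C. Rush, "Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs," arXiv:2608.07432, 2026.

[20] S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun, "Diffusion posterior sampling is computationally intractable," arXiv:2402.12727, 2024.

[21] G. Kornowski and O. Shamir, "Oracle complexity in nonsmooth nonconvex optimization," *J. Mach. Learn. Res.*, 2022.

[22] E. Gergatsouli, B. Lucier, and C. Tzamos, "The complexity of black-box mechanism design with priors," *ACM EC*, 2019.

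[23] K.-M. Chung, S. Guo, Q. Liu, and L. Qian, "Tight quantum time-space tradeoffs for function inversion," *FOCS*, 2020.

[24] T. Pang, H. Zheng, Y. Quan, and H. Ji, "Recorrupted-to-recorrupted: Unsupervised deep learning for image denoising," *CVPR*, 2021.

[25] G. Leung and A. R. Barron, "Information theory and mixing least-squares regressions," *IEEE Trans. Inf. Theory*, 2006.
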